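# Quantile frontiers and the curse of dimensionality: minimax integrated risk and smoothing over inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators of the α-frontier converge at rate $\sqrt n$ at a fixed input level, whatever the number $d$ of inputs. We study their mean squared error averaged over the population of firms, for fixed $\alpha\in(0,1)$. We assume a well identified quantile, Hölder smoothness $s$ in the inputs, and an input density bounded away from zero on a bounded convex set with free disposal. For $d\ge2$, the best worst-case rate among estimators that use only the firms with inputs below the evaluation point is $n^{-1/d}$. This class includes the estimator of Aragon et al. (2005) and, with a nonstochastic bandwidth, that of Martins-Filho and Yao (2008). When the input support is unknown, the minimax rate among all estimators is $n^{-(2s+1)/(2s+d)}+n^{-2/d}$. Given $s$, it is attained by smoothing over inputs. For $d\ge3$ and $s>d/(d-2)$ this is slower than the rate for the ordinary conditional quantile. For a known rectangular support and any $d\ge1$, we find the exact asymptotic minimax risk, of order $(\log n)^d/n$, and attain it knowing only an upper bound on $s$. It is smaller than the maximal risk of the empirical estimator by the factor $\prod_{k=1}^d(1+2s/k)$.

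*JEL classification:* C14; D24

*Keywords:* Conditional quantile estimation; Nonparametric frontier; Minimax risk; Curse of dimensionality

## 1. Introduction

Efficiency analysis in the tradition of Farrell (1957) compares each firm's output with a benchmark that depends on its inputs. Let $X\in\Re^d_+$ denote inputs and $Y\in\Re_+$ output, and let $\{(X_i,Y_i)\}_{i=1}^n$ be a random sample of firms. The classical benchmark is the largest attainable output. Its envelopment estimators, DEA and FDH, are sensitive to outliers and converge more slowly as $d$ grows.

Partial frontiers, introduced by Cazals et al. (2002), are meant to avoid both problems. Write $F_X(x)=P(X\le x)$ and $F(y/x)=P(Y\le y\mid X\le x)$, where vector inequalities are componentwise. The α-frontier of Aragon et al. (2005) is

$$q_\alpha(x)=\inf\{y:F(y/x)\ge\alpha\}.\tag{1}$$

They estimate it by a sample quantile of the outputs of the *peers* of $x$, that is, the firms with $X_i\le x$. Martins-Filho and Yao (2008), following Azzalini (1981), smooth these outputs with a kernel and reduce the variance at second order. Both estimators are $\sqrt n$ asymptotically normal at a fixed $x$ for every $d$. Martins-Filho and Yao leave smoothing over inputs for future research.

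Later work treats multiple outputs (Daouia and Simar, 2007), functional convergence (Daouia et al., 2008), extreme orders (Daouia et al., 2010) and robustness (Daouia and Gijbels, 2011). Daouia and Laurent (2026) give a recent account, and Dai et al. (2022) contrast partial frontiers with quantile regression. To our knowledge, the available rates concern a fixed $x$ or sets on which $F_X$ is bounded away from zero. In applications, however, every firm receives a score, including those with few peers. We therefore study

$$R_n(\hat q,P)=\mathrm E\int(\hat q(x)-q_\alpha(x))^2\,dF_X(x),\tag{2}$$

the mean squared error of the benchmark assigned to a new firm from the same population. Kneip et al. (2015) showed that averaging over firms changes the asymptotic theory of DEA and FDH. We know of no minimax theory for (2).

We obtain three conclusions. They hold for fixed $\alpha\in(0,1)$ under the convexity, Hölder smoothness and identification assumptions of Section 2.2.

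First, dimension matters. Suppose that $d\ge2$ and that the inputs are substitutes somewhere on the boundary of their support. Then every estimator that uses only peers has maximal risk of order at least $n^{-1/d}$, however it smooths the outputs.

Second, smoothing over inputs improves the rate but cannot remove its dependence on $d$. With smoothness $s$, $d\ge2$ and an unknown support, the minimax risk is of exact order

$$n^{-(2s+1)/(2s+d)}+n^{-2/d}.$$

For $d\ge3$ and $s>d/(d-2)$, the α-frontier is therefore harder to estimate than the quantile of $Y$ given $X=x$.

Third, even for a known rectangular support, smoothing yields a first order gain. We find the exact minimax constant and attain it adaptively.

The rest of the paper is arranged as follows. Section 2 gives the estimators and assumptions, and Section 3 the theorems. Section 4 illustrates them and Section 5 concludes. Proofs are in Appendix A.

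## 2. Stochastic model and estimation

### 2.1. α-frontier estimators

Inputs are scaled to lie in $[0,1]^d$. We write $|A|$ for volume, $\mathbb 1$ for an indicator and $\iota=(1,\dots,1)$. Let $\mathcal D$ be the class of compact convex sets $D\subseteq[0,1]^d$ with nonempty interior that satisfy free disposal: if $x\in D$ and $x\le x'\le\iota$, then $x'\in D$. The support $D$ of $X$ will belong to $\mathcal D$. The inputs of the peers of $x$ lie in

$$A_x=\{u\in D:u\le x\}.$$

Output is scaled so that the α-frontier takes values in a known interval $I=[y_0,y_1]\subset(0,1)$.

An estimator is *peer-based* if its value at $x$ is a function of $x$, $n$ and the observations with $X_i\le x$. An example is the empirical estimator $q^E(x)$. If $x$ has $N_x\ge1$ peers, $q^E(x)$ is their $\lceil\alpha N_x\rceil$th smallest output, projected onto $I$. If $N_x=0$, it is $y_0$. The kernel estimator of Martins-Filho and Yao (2008) with a nonstochastic bandwidth is also peer-based, as is their interpolated estimator.

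To use firms that are not peers, fix a bound $\bar s>0$ on the smoothness and a cube $C_0\subseteq D$. Section 2.2 shows that $C_0$ can be chosen without knowing $D$. Let $\{p_k\}$ be an orthonormal basis in $L^2(C_0)$ of the polynomials of degree less than $\bar s$, and put

$$K(u,z)=\sum_kp_k(u)p_k(z)\,\mathbb 1(z\in C_0).$$

For a probability measure $\nu$ on $[0,1]^d$ and a bandwidth $0<h\le1/2$, define

$$w(u')=h^{-d}\int K\Big(u,\frac{u'-(1-h)u}{h}\Big)\nu(du),\tag{3}$$

$$\tilde q(\nu,h)=\inf\Big\{y\in I:\sum_iw(X_i)\big(\mathbb 1(Y_i\le y)-\alpha\big)\ge0\Big\},\tag{4}$$

with $\inf\emptyset=y_1$. The weight (3) spreads each point $u\in D$ over the cube $(1-h)u+hC_0$, which lies in $D$ by convexity. It is a boundary kernel built on the principle of averaged Taylor polynomials (Dupont and Scott, 1980). For $\bar s\le1$ the weights are nonnegative, and (4) is a weighted sample quantile.

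Our estimator uses the first half of the sample to form the DEA hull of the inputs,

$$\hat D=\big(\mathrm{conv}\{X_i:i\le n/2\}+\Re^d_+\big)\cap[0,1]^d,\qquad \hat A_x=\{u\in\hat D:u\le x\}.$$

Let $\hat\nu_x$ be uniform on $\hat A_x$ if $|\hat A_x|>0$, and the point mass at $x$ otherwise. With $h_n=n^{-1/(2s+d)}$, set

$$\hat q_n(x)=\begin{cases}q^E(x)&\text{if }|\hat A_x|>h_n^d,\\ \tilde q(\hat\nu_x,h_n)&\text{otherwise,}\end{cases}\tag{5}$$

where $\tilde q$ is computed from the second half of the sample.

### 2.2. Assumptions

Fix $\alpha\in(0,1)$, $0<s\le\bar s$ and $L>d!$. Fix also $b,\eta>0$ with $4\eta<y_1-y_0$ and $2b\eta<\min(\alpha,1-\alpha)$. These inequalities leave room for the distributions used in the lower bounds. Put $\sigma^2=\alpha(1-\alpha)/b^2$.

**Assumption A1.** The $(X_i,Y_i)$ are independent with common density $f$. The support $D$ of $X$ belongs to $\mathcal D$, and the density of $X$ satisfies $f_X\ge1/L$ on $D$.

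The input bundles that are feasible under a convex technology with free disposal, truncated at capacity, form a set of this kind.

Let $r=\lceil s\rceil-1$. The Hölder norm $\|\cdot\|_s$ on $D$ is the largest of the supremum norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder seminorms of those of order $r$. Let $G_y(u)=\int_0^yf(u,t)\,dt$.

**Assumption A2.** $\|f_X\|_s\le L$, and $\|G_y\|_s\le L$ for every $y\in I$.

No smoothness of $f$ in the output is required. For $s\le1$, A2 allows $f$ to jump at a Lipschitz frontier. For any $s$, it allows a jump at a frontier lying above $I$.

A2 implies $|D|\ge1/L$. By free disposal, $D$ then contains $\iota-e_j/L$ for every coordinate vector $e_j$. Hence $C_0=[1-(dL)^{-1},1]^d$ lies in $D$, and we use this cube in (5).

**Assumption A3.** For every $x\in D$ with $F_X(x)>0$, we have $q_\alpha(x)\in I$ and

$$|F(y/x)-\alpha|\ge b\min\{|y-q_\alpha(x)|,\eta\}\quad\text{for all }y.$$

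A3 holds if $q_\alpha(x)\in I$ and the density of $F(\cdot/x)$ is at least $b$ within distance $\eta$ of $q_\alpha(x)$. It is a uniform version of the positivity condition of Aragon et al. (2005).

Let $\mathcal P_s$ be the class of distributions satisfying A1–A3, and $\mathcal P_s(D)$ the subclass with input support $D$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities that hold for all large $n$, up to constants depending only on $d$ and the quantities fixed above. In lower bounds for a given $D$, the constants may also depend on $D$.

## 3. Asymptotic characterization of the estimators

### 3.1. Minimax rates

Call $z\in\partial D\cap(0,1)^d$ a *substitution point* if every inner unit normal to $D$ at $z$ has strictly positive coordinates. Near such a point, less of one input must be offset by more of the others. For $d\ge2$, the set $\{u\in[0,1]^d:\sum_ju_j\ge d-1\}$ has substitution points. So does $\{u\in[0,1]^d:\prod_ju_j\ge c\}$ for $0<c<1$.

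**Theorem 1.** *Let $d\ge2$. Then $\sup_{P\in\mathcal P_s}R_n(q^E,P)\lesssim n^{-1/d}$. If $D\in\mathcal D$ has a substitution point and $|D|>1/L$, then*

$$\inf_{\hat q\ \text{peer-based}}\ \sup_{P\in\mathcal P_s(D)}R_n(\hat q,P)\asymp n^{-1/d}.$$

*The lower bound holds even if $X$ is known to be uniform on $D$ and independent of $Y$.*

The reason is that a share of order $n^{-1/d}$ of the firms have a bounded expected number of peers. This dependence on the shape of the support is familiar from the study of undominated sample points (Bai et al., 2001). The next theorem is our main result.

**Theorem 2.** *Let $d\ge2$. With the infimum taken over all estimators,*

$$\inf_{\hat q}\sup_{P\in\mathcal P_s}R_n(\hat q,P)\ \asymp\ \sup_{P\in\mathcal P_s}R_n(\hat q_n,P)\ \asymp\ n^{-(2s+1)/(2s+d)}+n^{-2/d}.\tag{6}$$

For every $s>0$, both exponents exceed $1/d$. Hence all peer-based estimators are suboptimal by a power of $n$. The improvement has no first order cost at a fixed interior $x$. There $\hat q_n(x)=q^E(x)$ with probability tending to one, since $\mathrm E|D\setminus\hat D|\to0$.

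The following theorem separates the two terms of (6).

**Theorem 3.** *Let $d\ge2$, and let $D\in\mathcal D$ have a substitution point and $|D|>1/L$. Then*

$$\inf_{\hat q}\sup_{P\in\mathcal P_s(D)}R_n(\hat q,P)\asymp n^{-(2s+1)/(2s+d)}.$$

*The rate is attained by (5) with $D$ in place of $\hat D$.*

Thus $n^{-2/d}$ is the price of not knowing the support. It determines the rate when $d\ge3$ and $s>d/(2d-4)$, and further smoothness is then of no help. In particular, for $d\ge4$ the weighted quantile obtained by setting $s=\bar s=1$ in (5) is rate optimal for every true smoothness $s\ge1$.

Now let $q^\circ_\alpha(x)$ be the α-quantile of $Y$ given $X=x$, as studied by Li and Racine (2008). Let $\mathcal P_s^\circ\subseteq\mathcal P_s$ be the subclass in which A3 also holds, for every $x\in D$, for this conditional distribution and its quantile.

**Corollary 1.** *Let $d\ge2$. Over $\mathcal P^\circ_s$, the minimax rate for $q_\alpha$ is still (6), whereas $q^\circ_\alpha$ can be estimated with integrated risk $O(n^{-2s/(2s+d)})$. If $d\ge3$ and $s>d/(d-2)$, the minimax rate for $q_\alpha$ is strictly slower than that for $q^\circ_\alpha$.*

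The explanation is that $q_\alpha(x)$ depends on the shape of $A_x$, and hence on the boundary of $D$, while $q^\circ_\alpha(x)$ does not.

### 3.2. Rectangular support and bandwidth selection

Let $D=[0,1]^d$ be known, with $d\ge1$, and take $C_0=D$. After rescaling, this covers any known rectangle. There are no substitution points. Write

$$\lambda=\log n,\qquad v(x)=\prod_jx_j,\qquad h(x)=\lambda^2\min_jx_j.$$

From the first $\lceil n/\lambda\rceil$ observations, compute the pilot $\tilde q(x)=\tilde q(\nu_x,\min\{h(x),1/2\})$, where $\nu_x$ is uniform on $A_x$. This bandwidth does not involve $s$. What remains to be selected is the region in which the pilot is used. The candidates are

$$\mathcal R_t=\{x:1\le nv(x)\le\lambda^{-2}h(x)^{-2t}\},$$

where $t$ ranges over the set $\mathcal T$ of multiples of $1/\log\lambda$ in $[0,\bar s]$. For the other $n'$ observations, put

$$Z_i(x)=\frac{\mathbb 1(X_i\le x)\big(\mathbb 1(Y_i\le\tilde q(x))-\alpha\big)}{v(x)},\qquad V_t=\frac{1}{n'(n'-1)}\sum_{i\ne j}\int_{\mathcal R_t}Z_i(x)Z_j(x)\,dx.$$

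The statistic $V_t$ measures the pilot's error on $\mathcal R_t$. In the spirit of Lepski (1991), let $\hat t$ be the largest $t\in\mathcal T$ with $V_t\le\lambda^{d-1/4}/n$. Define $q^*_n=\tilde q$ on $\mathcal R_{\hat t}$ and $q^*_n=q^E$ elsewhere. This estimator does not use $s$, $L$, $b$ or $\eta$.

**Theorem 4.** *Let $d\ge1$, $D=[0,1]^d$ and $0<s\le\bar s$. As $n\to\infty$,*

$$\inf_{\hat q}\sup_{P\in\mathcal P_s(D)}R_n(\hat q,P)\ \sim\ \sup_{P\in\mathcal P_s(D)}R_n(q^*_n,P)\ \sim\ \frac{\sigma^2}{\prod_{k=1}^d(k+2s)}\,\frac{(\log n)^d}{n},\tag{7}$$

$$\inf_{\hat q\ \text{peer-based}}\ \sup_{P\in\mathcal P_s(D)}R_n(\hat q,P)\ \sim\ \sup_{P\in\mathcal P_s(D)}R_n(q^E,P)\ \sim\ \frac{\sigma^2}{d!}\,\frac{(\log n)^d}{n}.\tag{8}$$

By (8), smoothing the peers' outputs cannot lower the leading constant of the maximal risk. By (7), smoothing over inputs divides it by $\prod_k(1+2s/k)$, and no estimator does better.

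## 4. Illustration

Table 1 evaluates the theorems under a Lipschitz condition.

**Table 1.** Exponent $a$ in the minimax risk $n^{-a}$, and ratio of (8) to (7), for $s=1$

| $d$ | Peer-based (Theorem 1) | Unknown support (Theorem 2) | Known support (Theorem 3) | Ratio (Theorem 4) |
|---|---|---|---|---|
| 2 | 1/2 | 3/4 | 3/4 | 6 |
| 3 | 1/3 | 3/5 | 3/5 | 10 |
| 4 | 1/4 | 1/2 | 1/2 | 15 |
| 6 | 1/6 | 1/3 | 3/8 | 28 |

In the simulations of Martins-Filho and Yao (2008), a single input is uniform on an interval. Output equals a smooth positive frontier $g(X)$ times an independent efficiency with distribution function $t^3$ on $[0,1]$. Then $G_y(u)$ is proportional to $\min\{1,(y/g(u))^3\}$. After rescaling, these designs belong to $\mathcal P_1([0,1])$ for suitable constants, and for that class the ratio of maximal risks tends to 3. The gain arises at the smallest input levels, which their experiments leave out.

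## 5. Summary

Under A1–A3, the dimension-free pointwise rate of α-frontier estimators does not extend to the error averaged over firms. We have determined the minimax rate for that error and, for rectangular supports, the minimax constant. In both settings an optimal estimator must use firms that are not peers.

Several limits should be kept in mind. The order α is fixed below one. The extra error comes from a shrinking share of firms near the lower boundary of the input support. The estimator of Theorem 2 uses $s$ and $L$, and adaptation is proved only for rectangles. Finally, the limits in Theorem 4 are approached slowly, and we have not studied finite sample performance.

## Appendix A. Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. For $D\in\mathcal D$ and $x\in D$, define

$$\ell_j(x)=\max\{t\ge0:x-te_j\in D\},\qquad W=\sum_{j=1}^d\ell_j,\qquad H\xi(x)=\frac1{|A_x|}\int_{A_x}\xi(u)\,du.$$

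The last expression is defined on the interior of $D$. We ignore the boundary, which is a null set.

**Lemma 1.** *Let $D\in\mathcal D$ and $t>0$.*

(a) $\mathrm{diam}\,A_x\le W(x)$ *and* $|\{x\in D:|A_x|\le t^d\}|\le d^2t$.

(b) *If $d\ge2$, then* $\int_{\{|A_x|>t^d\}}|A_x|^{-1}dx\le C_d\,t^{1-d}$.

(c) *For $0\le\gamma<1$ and measurable $\xi\ge0$,* $\int_DW^\gamma(H\xi)^2\le C_{d,\gamma}\int_DW^\gamma\xi^2$.

**Proof.** (a) By free disposal, $A_x\subseteq x-\prod_j[0,\ell_j(x)]$, which bounds the diameter. By convexity, $A_x$ contains the simplex with vertices $x$ and $x-\ell_j(x)e_j$, so

$$|A_x|\ge\prod_j\ell_j(x)/d!.\tag{A.1}$$

Thus $|A_x|\le t^d$ forces $\ell_j(x)\le dt$ for some $j$. By Fubini's theorem, each set $\{\ell_j\le dt\}$ has volume at most $dt$.

(b) By (a), the integral is at most $\sum_{k\ge0}d^22^{k+1}t\,(2^kt)^{-d}$.

(c) We iterate Hardy's inequality. Let $H_j\xi(x)$ be the average of $\xi$ over the segment from $x-\ell_j(x)e_j$ to $x$. For $u\le x$, put $x^{(j)}=(u_1,\dots,u_j,x_{j+1},\dots,x_d)$. All the $x^{(j)}$ lie in $D$ exactly when $u\in D$. Therefore

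$$H_1\cdots H_d\,\xi(x)=\int_{A_x}\frac{\xi(u)\,du}{\prod_j\ell_j(x^{(j-1)})}.$$

Each $\ell_j$ is nondecreasing on $D$, so (A.1) gives $H\xi\le d!\,H_1\cdots H_d\,\xi$. It suffices to bound each $H_j$.

Parametrize a chord of $D$ in direction $e_j$ by $t=\ell_j$. The function $W$ is concave and nonnegative, so $W(zt)\ge zW(t)$ for $0<z\le1$. Hence

$$W(t)^{\gamma/2}H_j\xi(t)\le\int_0^1z^{-\gamma/2}\,(W^{\gamma/2}\xi)(zt)\,dz.$$

By Minkowski's inequality, the $L^2$ norm of the right side on the chord is at most $\int_0^1z^{-(1+\gamma)/2}dz=2/(1-\gamma)$ times that of $W^{\gamma/2}\xi$. Square and integrate over chords. □

We use two known facts about a convex body $B\subset\Re^k$. The constants depend only on $k$.

(F1) For $k\ge2$, the convex hull of $N\ge0$ independent uniform points in $B$ misses expected volume at most $C|B|(N+1)^{-2/(k+1)}$. See Bárány and Larman (1988), or Brunel (2017, Corollary 3).

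(F2) For $0<\varepsilon\le1$, the set $\{z\in B:|B\cap(2z-B)|\le\varepsilon|B|\}$ can be covered by at most $C\varepsilon^{-(k-1)/(k+1)}$ convex subsets of $B$, each of volume at most $C\varepsilon|B|$. This is the economic cap covering theorem of Bárány and Larman (1988), combined with their comparison of minimal caps and Macbeath regions and their bound $C\varepsilon^{2/(k+1)}|B|$ on the volume of the wet part. For $k=1$ it is immediate.

The next lemma shows that little of the volume missed by $\hat D$ lies where peer sets are long.

**Lemma 2.** *Let $d\ge2$, assume A1 and A2, and let $\hat D$ be built from $N$ observations. Then*

$$\mathrm E|D\setminus\hat D|\lesssim N^{-2/(d+1)},\qquad \mathrm E\int_{D\setminus\hat D}W^{3/4}\lesssim N^{-2/d}.$$

**Proof.** Let $B\subseteq D$ be a convex body. The law of $X$ is a mixture that gives weight $|B|/L$ to the uniform law on $B$. So $\hat D$ contains the hull of $M$ uniform points of $B$, where $M$ is binomial with parameters $N$ and $|B|/L$. Since $\mathrm E(M+1)^{-1}\le L/(N|B|)$, (F1) and Jensen's inequality give

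$$\mathrm E|B\setminus\hat D|\lesssim|B|\,(N|B|)^{-2/(d+1)}.\tag{A.2}$$

Taking $B=D$ proves the first bound.

For the second, $W^{3/4}\le\sum_j\ell_j^{3/4}$, so by symmetry we may replace $W$ by $\ell_d$. Let $D'$ be the projection of $D$ on the first $d-1$ coordinates. Then $1/L\le|D'|\le1$ and

$$D=\{(z,t):z\in D',\ \chi(z)\le t\le1\}$$

for a convex function $\chi$ with values in $[0,1]$. Put $\mu(z)=|D'\cap(2z-D')|$ and $\beta_k=2^k/N$. Partition $D$ into

$$S_0=\{(z,t)\in D:\mu(z)\le\beta_0\},\qquad S_k=\{(z,t)\in D:\beta_{k-1}<\mu(z)\le\beta_k\},\quad k\ge1.$$

Only indices with $\beta_k\le2$ occur. Apply (F2) to $D'$ and take the parts of $D$ that lie above the covering sets. This covers $S_k$ by at most $C\beta_k^{2/d-1}$ convex subsets of $D$, each of volume at most $C\beta_k$. The right side of (A.2) increases with $|B|$, so

$$|S_k|\lesssim\beta_k^{2/d},\qquad \mathrm E|S_k\setminus\hat D|\lesssim\beta_k^{2/d}\,2^{-2k/(d+1)}.\tag{A.3}$$

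Now let $u=(z,t)\in S_k$ with $k\ge1$ and $\ell_d(u)=t-\chi(z)\ge\delta$. By John's theorem, $D'\cap(2z-D')$ contains a parallelepiped centred at $z$ of volume at least $c\beta_k$. Shrink it about $z$ by the factor $\delta/2$ to obtain $\Pi$. Convexity gives $\chi\le\chi(z)+\delta/2$ on $\Pi$. Hence $\Pi\times[t-\delta/2,t]\subseteq D$.

The $2^{d-1}$ orthants of $\Pi$ about $z$ divide this set into cells of volume at least $c\delta^d\beta_k$. If every cell contains an observed input, then $z$ lies in the convex hull of the projections of these inputs. Their last coordinates are at most $t$, so $u\in\hat D$. Consequently,

$$P(u\notin\hat D)\le2^{d-1}\exp(-c\,\delta^d2^k).\tag{A.4}$$

Let $\delta_k=(k^22^{-k})^{1/d}$. On $S_k\cap\{\ell_d<\delta_k\}$ use the second bound of (A.3). On the rest of $S_k$ use the first bound and (A.4). This yields

$$\mathrm E\int_{D\setminus\hat D}\ell_d^{3/4}\lesssim N^{-2/d}\Big[1+\sum_{k\ge1}2^{2k/d}\big(\delta_k^{3/4}2^{-2k/(d+1)}+e^{-ck^2}\big)\Big].$$

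The series converges because $\frac2d-\frac2{d+1}-\frac3{4d}=\frac1d\big(\frac2{d+1}-\frac34\big)<0$. □

**Lemma 3.** *Assume A1 and A3, and let $F=F_X(x)>0$. Then*

$$\mathrm E(q^E(x)-q_\alpha(x))^2\le\frac{\sigma^2}{nF}+\frac C{(nF)^2},\qquad \mathrm E(q^E(x)-q_\alpha(x))^4\le\frac C{(1+nF)^2}.$$

*In particular, the second moment is at most $C/(1+nF)$.*

**Proof.** Condition on $N_x=N\ge1$. Let $U$ be $F(\cdot/x)$ evaluated at the order statistic that defines $q^E(x)$. Then $U$ is the $\lceil\alpha N\rceil$th of $N$ uniform order statistics. The moments of the beta distribution give

$$\mathrm E(U-\alpha)^2=\frac{\alpha(1-\alpha)}{N+1}+O(N^{-2}),\qquad \mathrm E(U-\alpha)^4=O(N^{-2}).$$

The absolute error is at most 1. By A3, it is at most $|U-\alpha|/b$ when $|U-\alpha|<b\eta$, and the opposite event has probability $O(N^{-2})$. The conditional second and fourth moments are therefore at most

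$$\frac{\sigma^2}{N+1}+\frac C{(N+1)(N+2)}\qquad\text{and}\qquad\frac C{(N+1)(N+2)}.$$

These bounds also hold for $N=0$. For the binomial variable $N_x$ we have $\mathrm E(N_x+1)^{-1}\le(nF)^{-1}$ and $\mathrm E[(N_x+1)(N_x+2)]^{-1}\le(nF)^{-2}$, and the result follows. □

Let $\Gamma_y=G_y-\alpha f_X$ and

$$T_x(y)=H\Gamma_y(x)=\frac{F_X(x)}{|A_x|}\big(F(y/x)-\alpha\big).$$

This function is continuous and nondecreasing in $y$, and it vanishes at $q_\alpha(x)$. By A1 and A3,

$$|y-q_\alpha(x)|\le\frac L{b\eta}|T_x(y)|,\qquad y\in I.\tag{A.5}$$

**Lemma 4.** *Assume A1–A3. Let $\nu$ be a nonrandom probability measure on $D$, let $0<h\le1/2$, and let $\nu^*$ be the largest mass that $\nu$ gives to an axis-parallel cube of side $2h$. If $\tilde q=\tilde q(\nu,h)$ is computed from $N$ observations, then*

$$\mathrm E\,T_x(\tilde q)^2\lesssim h^{2s}+\frac{\nu^*}{Nh^d}+\sup_{y\in I}\Big|\int\Gamma_y\,d\nu-T_x(y)\Big|^2.$$

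**Proof.** Let $\hat T(y)$ be the sum in (4) divided by $N$, and let $\epsilon=\sup_I|\hat T-T_x|$. If $\tilde q>q_\alpha(x)$, then $\hat T<0$ on $[q_\alpha(x),\tilde q)$, and continuity gives $0\le T_x(\tilde q)\le\epsilon$. If $\tilde q<q_\alpha(x)$, then $\hat T(\tilde q)\ge0$ by right continuity, and $-\epsilon\le T_x(\tilde q)\le0$. So it suffices to bound $\mathrm E\epsilon^2$.

The weight $w$ is supported in $D$, and a change of variables gives

$$\mathrm E\hat T(y)=\iint_{C_0}K(u,z)\,\Gamma_y(u+h(z-u))\,dz\,\nu(du).$$

The Taylor polynomial of degree $r$ of $\Gamma_y$ at $u$, evaluated at $u+h(z-u)$, is a polynomial in $z$ that equals $\Gamma_y(u)$ at $z=u$. The bounded kernel $K$ reproduces this value. Hence $\mathrm E\hat T(y)=\int\Gamma_y\,d\nu+O(h^s)$ uniformly on $I$.

For the stochastic part, symmetrize, order the observations by output, and apply Doob's inequality to the resulting Rademacher partial sums. This gives $\mathrm E\sup_I|\hat T-\mathrm E\hat T|^2\lesssim N^{-1}\int w^2$. For fixed $u'$, the points $u$ that contribute to (3) lie in a cube of side at most $2h$. Thus $\sup|w|\lesssim\nu^*h^{-d}$. Since $\int|w|\lesssim1$, we obtain $\int w^2\lesssim\nu^*h^{-d}$. □

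*Distributions for the lower bounds.* Fix $0<\varepsilon<1/4$, and let $y_*$ be the midpoint of $I$. For $b'$ slightly larger than $b$, choose a smooth positive density $p$ on $[0,1]$ with α-quantile $y_*$ and $p=b'$ on $[y_*-2\eta,y_*+2\eta]$. Choose a smooth $\varphi$ with $\int p\varphi=0$ and $\int p\varphi^2=1$. For small $|t|$, the α-quantile $Q(t)$ of the density $p(1+t\varphi)$ is continuously differentiable, with

$$Q'(0)=-\frac1{b'}\int_0^{y_*}p\varphi.$$

Take $\varphi$ close in $L^2(p)$ to $(\mathbb 1(y\le y_*)-\alpha)/\sqrt{\alpha(1-\alpha)}$, and $b'$ close to $b$. There is then $c_0>0$ such that, for $|t|\le c_0$,

$$1+t\varphi\ge\max\{1-\varepsilon,\,b/b'\},\qquad|Q(t)-y_*|\le\eta,\qquad-Q'(t)\ge(1-\varepsilon)\sigma.\tag{A.6}$$

Let $P_{D,m}$ have density $|D|^{-1}p(y)(1+m(u)\varphi(y))$ on $D\times[0,1]$. If $\|m\|_s\le c_0$, then $\|G_y\|_s\le(1+c_0)/|D|$ and

$$q_\alpha(x)=Q(Hm(x)),\qquad q^\circ_\alpha(x)=Q(m(x)).$$

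By (A.6), $P_{D,m}\in\mathcal P^\circ_s$ whenever $1+c_0\le L|D|$. When $|D|>1/L$, we reduce $c_0$ so that this holds. The value of $\varepsilon$ matters only in Theorem 4.

Fix also a smooth $\psi$ with compact support in $(0,1)^d$, such that $0\le\psi\le1$ and $\int\psi\ge1-\varepsilon$. The *bump* on an axis-parallel box is the rescaled copy of $\psi$ on that box. Let $\psi_k$ be bumps on boxes in $D$ with disjoint interiors and shortest sides $\delta_k$. Each $\delta_k^s\psi_k$ has bounded Hölder norm, and at most two bumps are nonzero at any given pair of points. Hence there is $c_1>0$, independent of the boxes, such that

$$|\theta_k|\le c_1\delta_k^s\ \text{ for all }k\quad\Longrightarrow\quad\Big\|\sum_k\theta_k\psi_k\Big\|_s\le c_0.\tag{A.7}$$

The next lemma is a directional form of the van Trees inequality (Gill and Levit, 1995).

**Lemma 5.** *Let $m=\sum_k\theta_k\psi_k$ be a finite sum with bounded $\psi_k\ge0$. Suppose that $|m|\le c_0$ whenever $|\theta_k|\le a_k$ for all $k$. Let the $\theta_k$ be independent with densities $a_k^{-1}\cos^2(\pi\theta_k/(2a_k))$ on $[-a_k,a_k]$, and let the sample be drawn from $P_{D,m}$. For an index set $J$, put $\psi_J=\sum_{k\in J}\psi_k$. Then every estimator satisfies*

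$$\mathrm E(\hat q(x)-q_\alpha(x))^2\ge\frac{(1-\varepsilon)^3\sigma^2\,(H\psi_J(x))^2}{n|D|^{-1}\int_D\psi_J^2+\pi^2\sum_{k\in J}a_k^{-2}}.$$

*For a peer-based estimator, $\int_D$ can be replaced by $\int_{A_x}$.*

**Proof.** We may assume that $\hat q(x)\in I$. Let $\partial=\sum_{k\in J}\partial/\partial\theta_k$, and let $S$ be $\partial$ applied to the logarithm of the joint density of $\theta$ and the data. The prior density vanishes on the boundary of its support. Integration by parts and (A.6) give

$$\big|\mathrm E[(\hat q(x)-q_\alpha(x))S]\big|=|\mathrm E\,\partial q_\alpha(x)|\ge(1-\varepsilon)\sigma H\psi_J(x).$$

The scores of the prior and of the likelihood are orthogonal. The first has second moment $\pi^2\sum_Ja_k^{-2}$. The second has second moment at most $(1-\varepsilon)^{-1}n|D|^{-1}\int_D\psi_J^2$. Apply the Cauchy–Schwarz inequality.

For a peer-based estimator, replace each observation with $X_i\not\le x$ by a blank. The probability of a blank does not depend on $\theta$, so only $A_x$ contributes to the information. □

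Taking $m$ constant in Lemma 5, with $a_1=c_0$, shows that a peer-based estimator has Bayes risk at $x$ at least

$$\frac{(1-\varepsilon)^3\sigma^2}{n|A_x|/|D|+\pi^2c_0^{-2}}.\tag{A.8}$$

None of the priors below depends on $x$. Integrating the Bayes risk over $x$ therefore bounds the maximal value of (2) from below.

**Lemma 6.** *Let $d\ge2$ and let $D\in\mathcal D$ have a substitution point. For all small $\tau>0$, there is a subset of $D$ of volume at least $c\tau$ on which*

$$x-[0,\tau]^d\subseteq A_x\subseteq x-[0,C\tau]^d.$$

**Proof.** Limits of unit normals are unit normals. Hence, at all boundary points $z'$ near the substitution point $z$, every inner unit normal $\zeta$ has coordinates at least some $c>0$.

Let $x=z'+t\iota$ with $\tau\le t\le2\tau$. Free disposal gives the first inclusion. For $u\in A_x$,

$$c\sum_j(x_j-u_j)\le\zeta\cdot(x-u)\le\zeta\cdot(x-z')\le2\tau\sqrt d,$$

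which gives the second.

The line through $z$ in direction $\iota$ passes at $z$ from the exterior of $D$ to its interior. All nearby parallel lines therefore cross $\partial D$ near $z$. Fubini's theorem gives the volume bound. □

**Proof of Theorem 1.** Let $\tau=n^{-1/d}$. Since $|A_x|/L\le F_X(x)$ and $f_X\le L$, Lemma 3 and Lemma 1(a),(b) give

$$R_n(q^E,P)\lesssim\int_D\frac{dx}{1+n|A_x|}\lesssim\tau+\frac{\tau^{1-d}}n\lesssim n^{-1/d}.$$

On the set in Lemma 6, $n|A_x|$ is bounded, so (A.8) is bounded away from zero. Integrating over that set proves the lower bound. When $m$ is constant, $X$ is uniform and independent of $Y$. □

**Proof of Theorems 2 and 3.** *Upper bounds.* Write $h=h_n$. Since $\hat D\subseteq D$, the first case of (5) occurs only if $|A_x|>h^d$. By Lemmas 3 and 1(b), it contributes at most $Ch^{1-d}/n=Ch^{2s+1}$ to the risk.

Almost surely $\hat D\in\mathcal D$. Lemma 1(a), applied to $\hat D$, shows that the second case occurs on a subset of $D$ of volume at most $|D\setminus\hat D|+d^2h$.

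Put $\rho(x)=H\mathbb 1_{D\setminus\hat D}(x)$. The uniform law on $A_x$ equals $(1-\rho(x))\hat\nu_x+\rho(x)\nu'$ for a probability measure $\nu'$. Both $\hat\nu_x$ and $\nu'$ are supported in $A_x$. This remains true when $|\hat A_x|=0$, in which case $\rho(x)=1$. By A2 and Lemma 1(a),

$$\sup_{y\in I}\Big|\int\Gamma_y\,d\hat\nu_x-T_x(y)\Big|\lesssim W(x)^{\min(s,1)}\rho(x).$$

Apply (A.5) and Lemma 4 conditionally on the first half of the sample, using $\nu^*\le1$ and $(nh^d)^{-1}=h^{2s}$. We obtain

$$R_n(\hat q_n,P)\lesssim h^{2s+1}+h^{2s}\,\mathrm E|D\setminus\hat D|+\mathrm E\int_DW^{2\min(s,1)}\rho^2.\tag{A.9}$$

If $D$ replaces $\hat D$, only the first term remains. This proves the upper bound of Theorem 3.

In general, Lemma 2 gives $\mathrm E|D\setminus\hat D|\lesssim n^{-2/(d+1)}\le h$, which handles the second term. For the third, recall that $W\le d$ and distinguish two cases.

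- If $s\le1/2$, Lemma 1(c) with $\gamma=0$ and Lemma 2 bound it by $Cn^{-2/(d+1)}$. This is at most $Ch^{2s+1}$, because $(2s+1)(d+1)\le2(2s+d)$.
- If $s>1/2$, Lemma 1(c) with $\gamma=3/4$ and Lemma 2 bound it by $C\,\mathrm E\int_{D\setminus\hat D}W^{3/4}\lesssim n^{-2/d}$.

This proves the upper bound of Theorem 2.

*Lower bound $n^{-(2s+1)/(2s+d)}$.* Let $D$ be as in Theorem 3. Put a bump on each cube of the grid of mesh $h$ that lies in $D$, and take $a_k=c_1h^s$. By (A.7), the prior is supported in $\mathcal P_s(D)$.

For $x$ in the set of Lemma 6 with $\tau=2h$, the set $A_x$ contains a grid cube and has volume at most $Ch^d$. Let $J$ consist of that cube. By Lemma 5, the Bayes risk at $x$ is at least $c/(nh^d+h^{-2s})\asymp h^{2s}$. Integration gives $ch^{2s+1}$, which completes the proof of Theorem 3.

The set $\{u\in[0,1]^d:\sum_ju_j\ge d-1\}$ has a substitution point and volume $1/d!>1/L$. So the same bound holds in Theorem 2.

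*Lower bound $n^{-2/d}$.* For $d=2$ this term is the smaller one, so let $d\ge3$. We cut tilted slivers from a cylinder. Let

$$B=\{z\in[0,1]^{d-1}:\|\iota-z\|\le1\},$$

where $\iota$ now has $d-1$ coordinates and the norm is Euclidean. For small $t>0$, choose $M\asymp t^{-(d-2)/2}$ unit vectors $\zeta_k\in\Re^{d-1}$ with all coordinates at least $1/(2\sqrt d)$ and mutual distances at least $3\sqrt t$. Put

$$r_k(z)=1-\zeta_k\cdot(\iota-z),\qquad B_k=\{z\in B:r_k(z)\le t\}.$$

The cap $B_k$ lies within distance $\sqrt{2t}$ of $\iota-\zeta_k$. The caps are therefore disjoint, and each has volume of order $t^{d/2}$. For $\omega\in\{0,1\}^M$, define

$$D_\omega=\{(z,u_d)\in B\times[0,1]:r_k(z)\ge t(1-u_d)\text{ whenever }\omega_k=1\}.$$

Each constraint is linear and is preserved when inputs increase, so $D_\omega\in\mathcal D$. The $k$th constraint removes only points of $B_k\times[0,1]$. Since $|B|\ge1/(d-1)!$, we have $|D_\omega|\ge1/d!$ for small $t$. Choose $c_0$ with $1+c_0\le L/d!$, and let $P_\omega=P_{D_\omega,m}$ with $m(u)=c_0u_d$. Then $P_\omega\in\mathcal P_s^\circ$.

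Consider the sets

$$O_k=\{(z,x_d):z\in\mathrm{int}\,B_k,\ t/2<r_k(z)<3t/4,\ 3/4<x_d<1\}.$$

They are disjoint, have volume of order $t^{d/2}$, and lie in the interior of every $D_\omega$. If $x\in O_k$ and $(z',u_d)\in A_x$, then $r_k(z')<3t/4$. Hence $z'\in B_k$, and $A_x$ depends on $\omega$ only through $\omega_k$.

If $\omega_k=0$, every nonempty fibre of $A_x$ in direction $e_d$ is $[0,x_d]$. If $\omega_k=1$, every such fibre is $[a,x_d]$ with $a=1-r_k(z')/t>1/4$. The two values of $Hm(x)$ thus differ by at least $c_0/8$. By (A.6), the two values of $q_\alpha(x)$ differ by at least a constant $c>0$ throughout $O_k$.

The conditional law of $Y$ given $X$ does not depend on $\omega$. If $\omega$ and $\omega'$ differ in one coordinate, the total variation distance between $P_\omega^n$ and $P_{\omega'}^n$ is therefore at most $Cnt^{d/2}$. Take $t=c'n^{-2/d}$, with $c'$ so small that this distance is at most $1/2$. Since $f_X\ge1$, Assouad's argument (Tsybakov, 2009, Section 2.7) gives, for every estimator,

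$$\max_\omega R_n(\hat q,P_\omega)\ge2^{-M}\sum_\omega\sum_k\mathrm E_\omega\int_{O_k}(\hat q-q_\alpha)^2\,dx\gtrsim Mt^{d/2}\asymp n^{-2/d}.\qquad\square$$

**Proof of Corollary 1.** All distributions used in the lower bounds belong to $\mathcal P^\circ_s$, so (6) holds on that class. To estimate $q_\alpha^\circ(x)$, use $\tilde q(\nu,h_n)$ with $\nu$ the point mass at $x$. Inequality (A.5) and the proof of Lemma 4 apply with $\Gamma_y(x)$ and $q^\circ_\alpha(x)$ in place of $T_x(y)$ and $q_\alpha(x)$. The last term of Lemma 4 then vanishes, and the risk is $O(h_n^{2s})$ uniformly in $x$. Finally, $2s/(2s+d)>2/d$ exactly when $s(d-2)>d$. □

**Proof of Theorem 4.** The substitution $x_j=n^{-a_j}$ turns $dx/v(x)$ into $\lambda^d\,da$. In particular, $\int_{\{nv\ge1\}}dx/v=\lambda^d/d!$. For $t\ge0$, let

$$\Omega_t=\Big\{a\in(0,\infty)^d:\sum_ja_j+2t\max_ja_j<1\Big\}.$$

On the region $a_1\ge\dots\ge a_d$, put $z_k=a_k-a_{k+1}$, with $a_{d+1}=0$. This map has unit Jacobian, and the constraint becomes $\sum_k(k+2t)z_k<1$. Summing over the $d!$ orderings gives

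$$|\Omega_t|=\prod_{k=1}^d(k+2t)^{-1}.\tag{A.10}$$

*Step 1: lower bounds.* Integrate (A.8), make the substitution and apply Fatou's lemma. The lower limit of $n\lambda^{-d}$ times the peer-based minimax risk is at least $(1-\varepsilon)^3\sigma^2|\Omega_0|$.

For arbitrary estimators, put a bump on each box $\prod_j[(1-\varepsilon)^{k_j+1},(1-\varepsilon)^{k_j}]$, with integer $k_j$, that lies in $[\varepsilon/n,1]^d$. Give each bump the largest amplitude allowed by (A.7). For $x\in[1/n,1]^d$, let $J$ index the boxes contained in $\prod_j[\varepsilon x_j,x_j]$.

The number of these boxes is bounded in terms of $\varepsilon$ and $d$. Their sides are at least $\varepsilon^2\min_jx_j$, and their total volume is at least $(1-3\varepsilon)^dv(x)$. Also, $\int\psi_J^2\le v(x)$. By Lemma 5, the Bayes risk at $x$ is at least

$$\frac{(1-\varepsilon)^5(1-3\varepsilon)^{2d}\sigma^2}{nv(x)+C_\varepsilon(\min_jx_j)^{-2s}}.$$

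For fixed $a\in\Omega_s$, the second term of the denominator is negligible relative to the first. Apply Fatou's lemma and let $\varepsilon\to0$. By (A.10), this proves the lower bounds in (7) and (8).

*Step 2: the empirical estimator.* All bounds from here on are uniform over $\mathcal P_s(D)$. For large $n$, the set $\mathcal R_0$ is empty, so $\hat t$ is well defined. On every $\mathcal R_t$ we have $h(x)\le\lambda^{-1/\bar s}\le1/2$. It follows that $\mathcal R_t$ increases with $t$. Let $t_*$ be the largest element of $\mathcal T$ not exceeding $s$, so that $t_*\to s$.

For $0<\delta\le1$, we have $|\{v\le\delta\}|\le C\delta\log^{d-1}(e/\delta)$. Hence both $|\{nv<1\}|$ and $\int_{\{nv\ge1\}}(nv)^{-2}dx$ are $O(\lambda^{d-1}/n)$. By A1 and A2,

$$\frac{f_X(x)}{F_X(x)}\le\frac{1+C\|x\|^{\min(s,1)}}{v(x)}.$$

Lemma 3 therefore gives

$$\mathrm E\int_{D\setminus\mathcal R_{t_*}}(q^E-q_\alpha)^2dF_X\le\frac{\sigma^2}n\int_{\{nv\ge1\}\setminus\mathcal R_{t_*}}\frac{1+C\|x\|^{\min(s,1)}}{v(x)}\,dx+O\Big(\frac{\lambda^{d-1}}n\Big).$$

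In the coordinates $a$, the domain of integration lies in the unit simplex. Almost everywhere, its indicator converges to that of $\Omega_s$ and $\|x\|\to0$. By dominated convergence, the right side equals

$$(\sigma^2|\Omega_s|+o(1))\,\lambda^d/n.\tag{A.11}$$

The same calculation with the empty set in place of $\mathcal R_{t_*}$ gives $\Omega_0$ in place of $\Omega_s$. This completes the proof of (8).

*Step 3: the pilot.* Let $\Delta_t=\int_{\mathcal R_t}T_x(\tilde q(x))^2dx$. For $\nu=\nu_x$, the last term of Lemma 4 is zero. For $x\in\mathcal R_{t_*}$ and $h=h(x)$,

$$\frac{\nu^*}{h^d}\le\frac{2^d}{\prod_j\max(x_j,h)}\le\frac{2^d}{\lambda^2v(x)},\qquad h^{2s}\le h^{2t_*}\le\frac1{\lambda^2nv(x)}.$$

The pilot uses at least $n/\lambda$ observations, so $\mathrm E\,T_x(\tilde q(x))^2\lesssim(\lambda nv(x))^{-1}$. Hence

$$\mathrm E\Delta_{t_*}\lesssim\lambda^{d-1}/n.\tag{A.12}$$

*Step 4: the selection rule.* Condition on the pilot, and regard the $Z_i$ as independent elements of $L^2(\mathcal R_t)$. Their mean is the function $x\mapsto T_x(\tilde q(x))$, so $V_t$ has conditional mean $\Delta_t$.

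For $\xi\in L^2(\mathcal R_t)$, extended by zero, $|\langle Z_1,\xi\rangle|\le(H^*|\xi|)(X_1)$, where $H^*$ is the adjoint of $H$. Lemma 1(c) with $\gamma=0$ gives $\mathrm E\langle Z_1,\xi\rangle^2\lesssim\|\xi\|^2$. It follows that

$$\mathrm E\langle Z_1,\mathrm EZ_2\rangle^2\lesssim\Delta_t,\qquad\mathrm E\langle Z_1,Z_2\rangle^2\lesssim\mathrm E\|Z_2\|^2\lesssim\int_{\{nv\ge1\}}\frac{dx}v\lesssim\lambda^d.$$

The variance formula for U-statistics now gives

$$\mathrm{Var}(V_t\mid\text{pilot})\lesssim\Delta_t/n+\lambda^d/n^2.\tag{A.13}$$

Let $\tau=\lambda^{d-1/4}/n$. If $\Delta_t>2\tau$, Chebyshev's inequality and (A.13) give

$$\Delta_t\,P(V_t\le\tau\mid\text{pilot})\lesssim\frac1n+\frac{\lambda^d}{n^2\tau}\lesssim\frac{\lambda^{1/4}}n.$$

Since $\mathcal T$ has $O(\log\lambda)$ elements,

$$\mathrm E\Delta_{\hat t}\le2\tau+C\lambda^{1/4}(\log\lambda)/n=o(\lambda^d/n).\tag{A.14}$$

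Splitting according to whether $\Delta_{t_*}>\tau/2$, and using (A.12) and (A.13), we also get

$$P(\hat t<t_*)\le P(V_{t_*}>\tau)\lesssim\lambda^{-3/4}+\frac1{n\tau}+\frac{\lambda^d}{(n\tau)^2}\to0.\tag{A.15}$$

*Step 5: conclusion.* By (A.5),

$$\int(q_n^*-q_\alpha)^2dF_X\le C\Delta_{\hat t}+\int_{D\setminus\mathcal R_{t_*}}(q^E-q_\alpha)^2dF_X+\mathbb 1(\hat t<t_*)\int_D(q^E-q_\alpha)^2dF_X.$$

The expectations of the first two terms are bounded by (A.14) and (A.11). By the Cauchy–Schwarz inequality, the fourth moment bound of Lemma 3 and (A.15), the expectation of the third is at most

$$C\,P(\hat t<t_*)^{1/2}\int_D\frac{dx}{1+nv(x)}=o(\lambda^d/n).$$

Together with (A.10) and Step 1, this proves (7). □
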